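# Hill-Climbing Is Essentially Optimal for Compressing Horn Theories

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many reasoning systems replace a given theory with a small Horn theory that answers the same queries, or most of them. The simplest method hill-climbs by deleting redundant clauses. Given a definite Horn theory over $n$ variables, it comes within a factor of $n-1$ of the minimum number of clauses, and within $n(n-1)/2$ of the minimum number of literals. This paper shows that no efficient method does substantially better. For every $\epsilon>0$, it is NP-hard to approximate these minima within $n^{1-\epsilon}$ and $n^{2-\epsilon}$, respectively. Earlier hardness factors were of order $n^{o(1)}$. The difficulty remains when the compressed theory need only answer a small fraction of a known query distribution, so it also limits systems that learn size-bounded Horn approximations. We obtain the optimal exponents for minimum keys and for optimal covers of functional dependencies as well. The proof uses explicit expanders and a decoder built without negation; it does not use the PCP theorem.

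## 1 Introduction

A knowledge compiler converts a theory into a form that supports fast inference. Selman and Kautz [18] proposed compiling into Horn theories, which answer queries in time linear in their length. The compiled theory is useful only if it is short. Greiner [10, Section 5.3] therefore asks for the Horn *weakening* of at most $K$ clauses that answers the largest fraction of the anticipated queries, and proposes searching for it with the PALO hill-climber.

That proposal leaves two questions open. How far can a local optimum be from the global optimum? And could better transformations, or a different algorithm, close the gap?

Both questions already arise when the given theory is itself Horn and every query must be preserved. This is the classical *Horn minimization* problem. Hammer and Kogan [12] answered the first question here: deleting redundant clauses until none remain gives at most $n-1$ times the minimum number of clauses. For the second question, the strongest lower bound we know of is $2^{\log^{1-o(1)}n}$ [4]. This leaves room for an algorithm with ratio $\sqrt n$, or even $n^{0.01}$.

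We show that, unless P = NP, the exponent achieved by the deletion procedure is optimal, both for clauses and for literals. A compiler cannot escape by giving up most of the queries. Suppose some $K$-clause theory is equivalent to the given one. For any constants $a,b\ge0$ with $a+b<1$, it is still NP-hard to find a weakening of $Kn^a$ clauses that answers an $n^{-b}$ fraction of the queries.

Section 2 discusses earlier results and the ideas we borrow. Section 3 defines the tasks. Section 4 states our central theorem, which concerns how far forward chaining can spread from a small set of facts, and outlines the construction. Section 5 applies it to size, categoricity and theories with short clauses. Section 6 discusses limitations. The proofs are in the appendix.

## 2 Related Results

**Horn Minimization:** Maier [16] showed that the number of distinct clause *bodies* can be minimized in polynomial time, while minimizing the number of symbols in a set of functional dependencies is NP-hard. Bhattacharya, DasGupta, Mubayi and Turán [3] showed that the number of clauses cannot be approximated within $2^{\log^{1-\epsilon}n}$ unless NP has quasi-polynomial algorithms. Boros and Gruber [4] obtained the factor $2^{\log^{1-o(1)}n}$ from P $\ne$ NP, for clauses and for literals, even with three literals per clause. Like these reductions, ours repeats one hard choice until it dominates the size of the theory. Much better ratios are achievable for special classes, such as key Horn functions [2].

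**Horn Approximations:** The optimal Horn weakening of a general theory can be exponentially large [14], which motivates the bound $K$. The intractability argument in [10, Theorem 2] rests on the difficulty of deciding whether the original theory is consistent. All of our theories are definite Horn, so reasoning with them is easy. The difficulty lies entirely in choosing which consequences to store.

**Monotone Circuits:** Our starting point is the task of finding the smallest set of inputs that a monotone circuit accepts [1]. Reductions from PCPs give hardness factors of order $N^{o(1)}$ for circuits of size $N$ [9, 8, 13]. Charikar, Naamad and Wirth [6] obtain polynomial factors from a conjecture about planted dense subgraphs. Lemma 1 below gives a polynomial factor from P $\ne$ NP.

**Techniques:** Umans [19] used dispersers to create large gaps in minimization problems, including problems about general circuits that accept monotone sets. Forward chaining cannot simulate the negations such circuits may contain. Marx [17] removed negations, in a parameterized setting, by hashing the true inputs into separate buckets and carrying each bit on two wires. His construction is exponential in the size of the solution.

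We combine these two ideas with a prefix-by-prefix search, familiar from heavy-hitter algorithms [7], which removes the exponential cost. We also use the self-composition of circuits, as in [1], and the storage of sparse sets by expanders, as in [5]. The step that yields the optimal exponent is to run an entire derivation inside that compressed representation.

## 3 Framework

Consider the theory

$$\{\,b\to c,\quad b\to d,\quad c\wedge d\to b,\quad a\to c,\quad a\to d\,\}.$$

No clause is redundant, yet the last two can be replaced by $a\to b$. To see this, one must notice that the single fact $b$ generates everything that $\{c,d\}$ does. Compression thus involves finding small generating sets.

In general, a *definite theory* $\Sigma$ over a set $V$ of $n$ variables is a set of clauses $B\to v$, where $\emptyset\ne B\subseteq V$ and $v\in V\setminus B$. We write $|\Sigma|$ for its number of clauses and $\|\Sigma\|$ for its number of literals, counting $|B|+1$ for each clause.

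A set $Y\subseteq V$ is *closed* if it contains the head of every clause whose body it contains. The closure $\mathrm{cl}_\Sigma(X)$ is the least closed superset of $X$. It is computed by forward chaining, and $\Sigma\models B\to v$ exactly when $v\in\mathrm{cl}_\Sigma(B)$. A *key* is a set whose closure is $V$.

A *weakening* of $\Sigma$ is a Horn theory $W$, over the same variables and without tautologies, such that $\Sigma\models W$. The all-true and all-false assignments satisfy $\Sigma$, so every weakening is again a definite theory. Given a set $\mathcal Q$ of queries entailed by $\Sigma$, the *categoricity* of $W$ is the fraction of $\mathcal Q$ that $W$ entails.

Our benchmark is the following bound, whose short proof we include.

**Proposition 1 (Hammer and Kogan [12])** *Let $W$ and $W^*$ be equivalent definite theories, and suppose no clause of $W$ is entailed by the others. Then*

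$$|W|\le(n-1)\,|W^*|\qquad\text{and}\qquad \|W\|\le\tfrac{n(n-1)}2\,\|W^*\|.$$

Each clause of $W^*$ has a forward-chaining derivation that uses at most $n-1$ clauses of $W$. Together, the clauses used entail $W^*$, and hence $W$, so they are all of $W$. The second bound follows because every clause has between $2$ and $n$ literals.

Our reductions start from a CNF formula $\varphi$ of *size* $s$, meaning that it has $s$ variables and at most $s$ literal occurrences. Adding unused variables puts any formula in this form and lets us assume that $s$ is large.

## 4 The Key Construction

This section states the theorem behind our tight bounds, then describes the three stages of its construction.

**Theorem 1** *For every $\epsilon>0$ there is a deterministic polynomial-time algorithm that maps a formula $\varphi$ of size $s$ to a definite theory $\Sigma$ over $n\ge s$ variables, such that*

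1. *if $\varphi$ is satisfiable, then $\Sigma$ has a key of size at most $n^\epsilon$; and*
2. *if $\varphi$ is unsatisfiable, then $|\mathrm{cl}_\Sigma(X)|\le n^\epsilon|X|$ for every set $X$. In particular, every key has size at least $n^{1-\epsilon}$.*

A *monotone circuit* has AND gates and OR gates. We allow an empty OR, which is always off, but not an empty AND. Hence all gates are off when all inputs are off. The circuit *accepts* a set of inputs if its output is on when exactly those inputs are on.

The first stage creates the gap.

**Lemma 1** *Given $\varphi$ of size $s$ and an integer $R$ with $s\le R<2^s$, one can construct in time $R^{O(1)}$ a monotone circuit $G$ such that*

1. *if $\varphi$ is satisfiable, $G$ accepts some set of $O(s^3\log^2R)$ inputs; and*
2. *if $\varphi$ is unsatisfiable, $G$ rejects every set of at most $R$ inputs.*

*The implied constants are absolute.*

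Each prefix of a truth assignment is given a small set of inputs, its *license*. An expander ensures that any $R$ inputs contain at most $2R$ licenses. The circuit extends licensed prefixes one bit at a time, stores them in a hash table, and evaluates $\varphi$ on the complete assignments that it reaches.

A hash collision superimposes two prefixes and can cause a false acceptance. By monotonicity, it cannot cause a false rejection. We therefore take the AND over a family of hash functions, one of which has no collisions.

This circuit is much larger than $R$, and in a Horn theory a key could simply include some of its gates. The second stage prepares to deal with both problems. Let $G$ have $Z$ gates, not counting inputs. Form a tree of copies of $G$, of height $h$:

- Each input of a copy at height $t>1$ is the output of its own separate copy at height $t-1$.
- The inputs of the copies at height $1$ are distinct *leaves*.
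- Leaves have weight $1$, and gates at height $t$ have weight $R^t$.

Call the leaves and gates *nodes*, and let $o$ be the output of the top copy. For a set $S$ of nodes, let $\mathrm{wt}(S)$ be its total weight. Let $\mathrm{on}(S)$ be the set of nodes that are on when the nodes of $S$ are forced on and all other leaves are off. Put

$$L=R^h,\qquad A=1+hZR. \tag{1}$$

**Lemma 2** *If $G$ accepts a set of $\kappa$ inputs, then $o\in\mathrm{on}(S)$ for some set $S$ of $\kappa^h$ leaves. If $G$ rejects every set of at most $R$ inputs, then every set $S$ of nodes satisfies*

$$\mathrm{wt}(\mathrm{on}(S))\le A\,\mathrm{wt}(S),\qquad\text{and}\qquad o\in\mathrm{on}(S)\ \Longrightarrow\ \mathrm{wt}(S)\ge L. \tag{2}$$

Notice that $L$ grows exponentially with $h$, while $A$ grows only linearly. When $\varphi$ is unsatisfiable, a set of weight below $L$ therefore activates a total weight of little more than $L$, however large the tree is.

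The third stage exploits this sparsity. It represents each node by a set of variables from one small shared pool, and treats the node as on when all of those variables are true. Sharing turns some nodes on spuriously, and these can trigger further derivations. Lemma 3 in the appendix shows that a sufficiently good expander keeps this feedback bounded, with a pool only slightly larger than $L$.

Two comments may help in reading the construction.

**N-KEY1.** The pool is small, but the theory still has clauses for every gate of the tree. Its length is polynomial in $n$, and we allow the exponent to depend on $\epsilon$.

**N-KEY2.** Reading variables as attributes and clauses as functional dependencies, Theorem 1 shows that the minimum-key problem for relational schemas [15] is NP-hard to approximate within $n^{1-\epsilon}$, for every $\epsilon>0$. Returning all the attributes achieves ratio $n$.

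## 5 Applications of the Construction

### 5.1 Minimizing Size

The next theorem treats size and categoricity together.

**Theorem 2** *For every $\epsilon>0$ there is a deterministic polynomial-time algorithm that maps a CNF formula $\varphi$ to a definite theory $\Sigma$ over $n$ variables, with $\|\Sigma\|$ polynomial in $n$, a query set $\mathcal Q\subseteq\Sigma$ and an integer $K$, such that*

1. *if $\varphi$ is satisfiable, then $\Sigma$ is equivalent to a definite theory with at most $K$ literals, and hence at most $K$ clauses; and*
2. *if $\varphi$ is unsatisfiable, then every weakening of $\Sigma$ with categoricity $f$ on $\mathcal Q$ contains at least $fKn^{1-\epsilon}$ clauses that each have at least $n^{1-\epsilon}$ literals.*

An equivalent theory has $f=1$. Applying the theorem with $\epsilon/3$ therefore shows that both exponents in Proposition 1 are optimal.

**Corollary 1** *For every $\epsilon>0$, given a definite theory over $n$ variables, it is NP-hard to approximate the minimum number of clauses in an equivalent Horn theory within $n^{1-\epsilon}$, and the minimum number of literals within $n^{2-\epsilon}$.*

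**N-SIZE1.** Maier's *optimal cover* problem allows dependencies $B\to H$ with several heads, at cost $|B|+|H|$. Its optimum lies between the minimum number of clauses and the minimum number of literals. Theorem 2 thus makes it NP-hard to approximate within $n^{1-\epsilon}$. This exponent is also optimal, as a cover with the fewest dependencies can be found efficiently [16], and each dependency costs at most $n$.

### 5.2 Maximizing Categoricity

**Corollary 2** *Fix $a,b\ge0$ with $a+b<1$. Suppose a polynomial-time algorithm is given $\Sigma$, $\mathcal Q\subseteq\Sigma$ and $K$, with the promise that the definite theory $\Sigma$ has an equivalent theory of at most $K$ clauses. If it always returns a weakening with at most $Kn^a$ clauses and categoricity at least $n^{-b}$, then* P = NP. *If it is randomized and succeeds with probability at least $1/2$, then* RP = NP.

To see this, apply Theorem 2 with $\epsilon<1-a-b$. When $\varphi$ is unsatisfiable, no such weakening exists. Forward chaining checks in polynomial time whether the algorithm's output is one.

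**N-CAT1.** The algorithm is given the query distribution explicitly, so it can generate its own samples. The corollary therefore covers every polynomial-time learner, including any polynomial-time hill-climber in the PALO family, whatever its transformations.

### 5.3 Restricting Clause Length

Lemma 1 alone gives polynomial hardness for short clauses, measured against the length of the whole input.

**Theorem 3** *There is a constant $\delta>0$ such that the following are NP-hard to approximate within $N^\delta$, where $N$ is the input length:*

1. *the minimum number of inputs accepted by a monotone circuit; and*
2. *the minimum number of clauses, or of literals, in a Horn theory equivalent to a given definite theory with at most three literals per clause.*

## 6 Conclusion

### 6.1 Limitations

These are worst-case results, and they do not predict how a compiler behaves on typical knowledge bases. Our optimal exponents use long clauses; we do not determine the best exponent for three-literal clauses, or as a function of the input length. The decoder reuses intermediate values, so Lemma 1 concerns circuits and does not give the same result for monotone formulas. Finally, we require the compiled theory to use the original variables. Our bounds do not cover compilers that invent new concepts [14].

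### 6.2 Contributions

This paper determines, up to factors of $n^\epsilon$ and assuming P $\ne$ NP, how well a definite Horn theory can be compressed in polynomial time. For clauses and literals, the answer is the guarantee already achieved by deleting redundant clauses. It also shows that size-bounded Horn approximation remains hard when the theory is tractable, the distribution is known, and a perfect small approximation exists. Table 1 summarizes the tight bounds.

| Objective | Achievable ratio | NP-hard ratio, for every $\epsilon>0$ |
|---|---|---|
| Number of clauses | $n-1$ [12] | $n^{1-\epsilon}$ |
| Number of literals | $n(n-1)/2$ [12] | $n^{2-\epsilon}$ |
| Optimal cover | $n$ [16] | $n^{1-\epsilon}$ |
| Minimum key | $n$ | $n^{1-\epsilon}$ |

Table 1: Summary of Results

## A Proofs

Apart from the NP-hardness of SAT, we rely on one substantial published result.

**Fact (Guruswami, Umans and Vadhan [11])** *For every constant $\alpha\in(0,1]$ there is a constant $c_\alpha$ with the following property. For all integers $\ell,k$ with $2\le k\le2^\ell$, and all $\gamma\in(0,1)$, there is an explicit, polynomial-time computable map $\Gamma:\{0,1\}^\ell\times[D]\to[M]$ with*

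$$D\le c_\alpha\left(\frac{\ell\log k}{\gamma}\right)^{1+1/\alpha},\qquad M\le D^2k^{1+\alpha},$$

*such that every set $U$ of at most $k$ strings satisfies $|\Gamma(U)|\ge(1-\gamma)D|U|$. Here $\Gamma(U)=\{\Gamma(y,d):y\in U,\ d\in[D]\}$.*

We write $\Gamma(y)$ for $\Gamma(\{y\})$.

### Proof of Lemma 1

Let $\ell=s+1$. Number the prefixes of truth assignments by $\ell$-bit integers: the empty prefix is $1$, and the two extensions of $y$ are $2y$ and $2y+1$. Write $\varphi(y)$ for the value of $\varphi$ on the last $s$ bits of $y$. To make the predicates below total, compute $2y+c$ modulo $2^\ell$.

*Licenses.* Apply the Fact with $\alpha=1$, $\gamma=1/2$ and $k=2R+1$. Then $D=O(s^2\log^2R)$ and $M=R^{O(1)}$. The circuit has inputs $z_1,\dots,z_M$. A set $S\subseteq[M]$ *licenses* $y$ if $\Gamma(y)\subseteq S$.

If $|S|\le R$, then $S$ licenses at most $2R$ integers, since $2R+1$ of them would have at least $D(2R+1)/2>R$ neighbors.

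*Hashing.* Let $\mathcal P$ consist of the first $2R^2\ell$ primes, each of which is $R^{O(1)}$. A set of at most $2R$ integers in $[0,2^\ell)$ has fewer than $2R^2$ pairs, and the difference of each pair has fewer than $\ell$ prime divisors. Hence some $p\in\mathcal P$ gives the members of the set distinct residues.

*Registers.* A *register* $w$ consists of $2\ell$ wires $w_{j,e}$, for $j\in[\ell]$ and $e\in\{0,1\}$. It *contains* $y$ if $w_{j,y_j}$ is on for every $j$. It *equals* $y$ if, in addition, its other wires are off. It is *empty* if all of its wires are off.

Let $P(y)$ be a predicate with a Boolean circuit of size $R^{O(1)}$. Push the negations to the inputs by De Morgan's laws, and replace $y_j$ and $\neg y_j$ by $w_{j,1}$ and $w_{j,0}$. Replace the constants true and false by $w_{1,0}\vee w_{1,1}$ and $w_{1,0}\wedge w_{1,1}$. This gives a monotone circuit $[P]_w$ of size $R^{O(1)}$ with three properties:

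- **(a)** If $w$ equals $y$, then $[P]_w=P(y)$.
- **(b)** If $w$ contains $y$ and $P(y)$ holds, then $[P]_w$ is on.
- **(c)** If $w$ is empty, then $[P]_w$ is off.

Property (b) follows from (a) by monotonicity.

*The decoder.* For each $p\in\mathcal P$, the circuit $G_p$ has registers $w(i,b)$ for $0\le i\le s$ and $b\in\mathbb Z_p$. In $w(0,1)$, each of the $\ell$ wires that spell the integer $1$ is the gate $\bigwedge_{u\in\Gamma(1)}z_u$. All other wires with $i=0$ are empty ORs.

For $i<s$, $w=w(i,b)$, $c\in\{0,1\}$ and $b'\in\mathbb Z_p$, define

$$\mathrm{move}(w,c,b')=[\,2y+c\equiv b'\ (\mathrm{mod}\ p)\,]_w\ \wedge\ \bigwedge_{d=1}^D\ \bigvee_{u=1}^M\Big([\,\Gamma(2y+c,d)=u\,]_w\wedge z_u\Big).$$

The next layer of registers is

$$w(i+1,b')_{j,e}=\bigvee_{b,c}\Big(\mathrm{move}(w(i,b),c,b')\wedge[\,\text{bit $j$ of $2y+c$ is $e$}\,]_{w(i,b)}\Big).$$

The output of $G_p$ is $\bigvee_b[\varphi(y)]_{w(s,b)}$. Finally, let $G=\bigwedge_{p\in\mathcal P}G_p$. The construction takes time $R^{O(1)}$.

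*Part 1.* Let $y^0,\dots,y^s$ be the prefixes of a satisfying assignment, and turn on the inputs in $\bigcup_i\Gamma(y^i)$. There are at most $(s+1)D=O(s^3\log^2R)$ of them. For each $p$, property (b) shows by induction on $i$ that $w(i,\,y^i\bmod p)$ contains $y^i$. One more use of (b) shows that $G_p$ accepts. Hence $G$ accepts.

*Part 2.* Turn on a set $S$ of at most $R$ inputs. Choose $p\in\mathcal P$ under which the licensed integers have distinct residues. We claim that each register $w(i,b)$ of $G_p$ is either empty or equals a licensed prefix of length $i$ with residue $b$.

This holds for $i=0$. Assume it for $i$. By (c), an empty register contributes nothing to the next layer. By (a), a register that equals $y$ turns on $\mathrm{move}(w,c,b')$ exactly when $2y+c$ is licensed and has residue $b'$. In that case it contributes exactly the wires that spell $2y+c$. At most one licensed integer has residue $b'$, so all contributions to $w(i+1,b')$ coincide. This proves the claim.

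If $\varphi$ is unsatisfiable, (a) and (c) now show that every $[\varphi(y)]_{w(s,b)}$ is off. So $G_p$ rejects $S$, and so does $G$. □ (Lemma 1)

### Proof of Lemma 2

For the first statement, choose an accepted set of $\kappa$ inputs in the top copy, and recurse on each of them.

Now suppose $G$ rejects every set of at most $R$ inputs. For a copy $C$, let $S_C$ be the part of $S$ lying among the gates of $C$ and the nodes beneath them. We first show:

> If $C$ has height $t$ and its output is on, then $\mathrm{wt}(S_C)\ge R^t$.

The corresponding statement for a leaf, at height $0$, is immediate. If $S$ includes a gate of $C$, that gate alone has weight $R^t$. Otherwise $C$ computes $G$, so more than $R$ of its inputs are on. Their subtrees are disjoint, and by induction each holds at least $R^{t-1}$ of the weight of $S$. This proves the statement, and $t=h$ gives the implication in (2).

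If any gate of $C$ is on, then either $S$ includes a gate of $C$, or some input of $C$ is on. In both cases $\mathrm{wt}(S_C)\ge R^{t-1}$. The copies at height $t$ have disjoint subtrees, so at most $\mathrm{wt}(S)/R^{t-1}$ of them have a gate that is on. The gates of each such copy weigh $ZR^t$ in total. A leaf is on only if it belongs to $S$. Hence

$$\mathrm{wt}(\mathrm{on}(S))\le\mathrm{wt}(S)+\sum_{t=1}^h\frac{\mathrm{wt}(S)}{R^{t-1}}\,ZR^t=A\,\mathrm{wt}(S).$$

□ (Lemma 2)

### The compression step

Give each node $v$ of the tree $\mathrm{wt}(v)$ private *atoms*, and name the atoms by distinct $\ell$-bit strings, where now $\ell$ is the least length that suffices and satisfies $2^\ell\ge2AL$. Take a new expander $\Gamma$ from the Fact, with

$$k=2AL,\qquad\gamma=\frac1{2A},$$

and with $\alpha$ to be chosen later. For a node or set of nodes $S$, let $\Gamma(S)$ be the neighborhood of its atoms. Thus $|\Gamma(S)|\le D\,\mathrm{wt}(S)$.

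For any $n\ge M$, let $\Sigma$ be the theory over the variables $[n]$ with the following clauses, omitting tautologies:

- $\Gamma(B)\to u$, for each AND gate $v$ with set of inputs $B$, and each $u\in\Gamma(v)$;
- $\Gamma(v')\to u$, for each OR gate $v$, each input $v'$ of $v$, and each $u\in\Gamma(v)$;
- $\Gamma(o)\to u$, for each $u\in[n]$.

**Lemma 3** *If $o\in\mathrm{on}(S)$, then $\Gamma(S)$ is a key of $\Sigma$. If (2) holds for all $S$, then every $X\subseteq[n]$ with $|X|<DL/2$ satisfies $|\mathrm{cl}_\Sigma(X)|\le(1+2A)|X|$.*

**Proof:** Starting from $\Gamma(S)$, forward chaining derives $\Gamma(v)$ for every $v\in\mathrm{on}(S)$. Once it has derived $\Gamma(o)$, it derives everything. This proves the first statement.

For the second, we build a set $S$ of nodes, starting from $S=\emptyset$. At each stage put

$$T=\mathrm{on}(S),\qquad Y=X\cup\Gamma(T).$$

If some node $v\notin T$ has $\Gamma(v)\subseteq Y$, add one such node to $S$. Otherwise stop.

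We claim that at every stage

$$\Gamma(S)\subseteq X\cup\Gamma(T\setminus S). \tag{3}$$

This holds initially. If it holds just before $v$ is added, then $\Gamma(v)\subseteq X\cup\Gamma(T)=X\cup\Gamma(T\setminus S)$. Moreover, $T\setminus S$ loses no member when $v$ is added, because $v\notin T$. So (3) is preserved.

Consider any stage with $\mathrm{wt}(S)\le2L$. By (2), $\mathrm{wt}(T)\le A\,\mathrm{wt}(S)\le k$. Expansion and (3) give

$$(1-\gamma)D\,\mathrm{wt}(T)\ \le\ |\Gamma(T)|\ \le\ |X|+D\big(\mathrm{wt}(T)-\mathrm{wt}(S)\big),$$

and therefore

$$|X|\ \ge\ D\big(\mathrm{wt}(S)-\gamma\,\mathrm{wt}(T)\big)\ \ge\ \tfrac12D\,\mathrm{wt}(S). \tag{4}$$

As $|X|<DL/2$, this forces $\mathrm{wt}(S)<L$. Each step adds weight at most $L$. By induction, then, (4) and $\mathrm{wt}(S)<L$ hold at every stage. In particular, (2) shows that $o$ never enters $T$.

When the process stops, every node $v$ with $\Gamma(v)\subseteq Y$ belongs to $T$. If the body of a gate clause lies in $Y$, the corresponding inputs are therefore in $T$. The gate is then in $T$, and the head of the clause is in $Y$. Also $\Gamma(o)\not\subseteq Y$, as $o\notin T$. Thus $Y$ is closed, and (2) and (4) give

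$$|\mathrm{cl}_\Sigma(X)|\le|Y|\le|X|+DA\,\mathrm{wt}(S)\le(1+2A)|X|.$$

□ (Lemma 3)

### Proof of Theorem 1

Assume $\epsilon\le1$, and let $\eta\le\epsilon/10$ be the reciprocal of an integer. Let $c$ be an absolute constant such that $Z\le R^c$ in Lemma 1. Choose

$$R=s^{4/\eta},\qquad h=\left\lceil\frac{(c+2)(1+1/\eta)}{\eta}\right\rceil,\qquad\alpha=\eta.$$

All inequalities below hold once $s$ exceeds a constant depending on $\epsilon$.

As $h$ is constant, the tree has polynomially many nodes and atoms. So $\ell$ and $\log k$ in the compression step are $O(\log s)$. From (1), $A\le(h+1)R^{c+1}$. Hence

$$1+2A\le R^{c+2}\le L^\eta,\qquad D\le R^{(c+2)(1+1/\eta)}\le L^\eta,$$

and

$$M\le D^2(2AL)^{1+\eta}\le L^{2\eta+(1+\eta)^2}\le L^{1+5\eta}.$$

Take $n=L^{1+5\eta}$, which is an integer power of $s$. The theory $\Sigma$ can be written down in polynomial time.

If $\varphi$ is satisfiable, $G$ accepts a set of at most $s^4=R^\eta$ inputs. By Lemmas 2 and 3, $\Sigma$ has a key of size at most $DR^{\eta h}\le L^{2\eta}\le n^\epsilon$.

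If $\varphi$ is unsatisfiable, then (2) holds by Lemmas 1 and 2. For $|X|<DL/2$, Lemma 3 gives $|\mathrm{cl}_\Sigma(X)|\le L^\eta|X|\le n^\epsilon|X|$. For any larger $X$ we have $|X|\ge L/2$, so

$$|\mathrm{cl}_\Sigma(X)|\le n\le2L^{5\eta}|X|\le n^\epsilon|X|.$$

□ (Theorem 1)

### Proof of Theorem 2

We may assume that $\epsilon$ is the reciprocal of an integer. Apply Theorem 1 with parameter $\eta=\epsilon/5$, obtaining a theory over $m$ variables. Let $\Sigma_1$ and $\Sigma_2$ be copies of it over disjoint sets $V_1$ and $V_2$.

Let $r$ be the least positive integer with $2^r\ge\|\Sigma_1\|+\|\Sigma_2\|$, so that $r=O(\log m)$. Introduce $2r$ *selector* variables $a_{j,e}$, for $j\in[r]$ and $e\in\{0,1\}$. For $y\in\{0,1\}^r$, let $P_y=\{a_{j,y_j}:j\in[r]\}$. Define

$$\mathcal Q=\{P_y\cup V_1\to v\ :\ y\in\{0,1\}^r,\ v\in V_2\},$$

$$\Sigma=\Sigma_1\cup\Sigma_2\cup\mathcal Q,\qquad K=2^r\lceil m^{3\eta}\rceil.$$

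There are $n=2m+2r\le3m$ variables, taking $m$ to be large here and below.

*Part 1.* Let $X_1\subseteq V_1$ and $X_2\subseteq V_2$ be keys of the two copies, each of size at most $m^\eta$. Then

$$\Sigma_1\cup\Sigma_2\cup\{P_y\cup X_1\to v\ :\ y\in\{0,1\}^r,\ v\in X_2\}$$

is equivalent to $\Sigma$. It is entailed by $\Sigma$ because $X_1$ is a key, and it entails $\mathcal Q$ because $X_2$ is a key. Its number of literals is at most $2^r\big(1+m^\eta(r+m^\eta+1)\big)\le K$.

*Part 2.* Let $W$ be a weakening of $\Sigma$. Call a clause $B\to v$ of $W$ a *bridge* if it is not entailed by $\Sigma_1\cup\Sigma_2$. Its derivation from $\Sigma$ must use a clause of $\mathcal Q$. Selectors are never heads, and variables of $V_1$ are heads only in $\Sigma_1$. It follows that $v\in V_2$, that $B$ contains some $P_y$, and that $B\cap V_1$ is a key of $\Sigma_1$. By Theorem 1, each bridge has at least $m^{1-\eta}\ge n^{1-\epsilon}$ literals.

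Let $W_y$ consist of the bridges whose set of selectors is exactly $P_y$, and let $H_y$ be the set of their heads. The sets $W_y$ are disjoint. Consider

$$Y_y=P_y\cup V_1\cup\mathrm{cl}_{\Sigma_2}(H_y).$$

This set is closed under $\Sigma_1\cup\Sigma_2$, and hence under every clause of $W$ that is not a bridge. Any bridge whose body lies in $Y_y$ belongs to $W_y$, so its head also lies in $Y_y$. Thus $Y_y$ is closed under $W$.

Consequently, $W$ entails at most $|\mathrm{cl}_{\Sigma_2}(H_y)|\le m^\eta|W_y|$ of the queries with body $P_y\cup V_1$. It entails $f\,2^rm$ queries in all, so

$$\sum_y|W_y|\ \ge\ f\,2^rm^{1-\eta}\ \ge\ fKn^{1-\epsilon}.$$

The last step uses $Kn^{1-\epsilon}\le6\cdot2^rm^{1-2\eta}$. □ (Theorem 2)

### Proof of Theorem 3

Apply Lemma 1 with $R=s^5$. If $\varphi$ is satisfiable, $G$ accepts a set of at most $s^4$ inputs. Otherwise it accepts no set of at most $s^5$ inputs. As $G$ has size $s^{O(1)}$, Part 1 follows. (To ensure that some set is always accepted, OR the output with the AND of $R+1$ fresh inputs.)

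For Part 2, split the AND gates of $G$ so that each has at most two inputs. Take $R+1$ copies of $G$ that share their inputs, with outputs $o_0,\dots,o_R$. Let $U$ be the set of all their inputs and gates, viewed as variables. The theory $\Sigma_0$ contains the clauses that turn each gate on from its inputs. For each $v\in U$, it also has a private chain of variables $c_{v,0},\dots,c_{v,R}$ and the clauses

$$o_0\to c_{v,0},\qquad c_{v,i-1}\wedge o_i\to c_{v,i}\quad(1\le i\le R),\qquad c_{v,R}\to v.$$

Any set of inputs accepted by $G$ is a key of $\Sigma_0$.

Suppose $\varphi$ is unsatisfiable and $|X|\le R$. Let $X'$ consist of those $v\in U$ for which $X$ contains $v$ or a variable of its chain. Then $|X'|\le R$, so some copy $j$ has no gate in $X'$. Let $T$ be the closure of $X'$ under the gate clauses alone. At most $R$ inputs lie in $T$, so $o_j\notin T$. The set

$$T\cup\{c_{v,i}:v\in X'\text{ or }i<j\}$$

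contains $X$, is closed under $\Sigma_0$, and omits $o_j$. Hence every key has more than $R$ elements.

Now let $b=|\Sigma_0|$. Form $\Sigma$ by adding variables $a_1,\dots,a_b$ and the clauses $a_i\to v$, for every $i$ and every variable $v$ of $\Sigma_0$. Each clause of $\Sigma$ has at most three literals.

If $\varphi$ is satisfiable, each $a_i$ need only imply a key of size at most $s^4$. This gives an equivalent theory with at most $3b(s^4+1)$ literals.

If $\varphi$ is unsatisfiable, let $W$ be any Horn theory equivalent to $\Sigma$. No $a_i$ is a head in $W$, and the clauses of $W$ that mention no $a_i$ are entailed by $\Sigma_0$. Since $a_i$ derives every variable of $\Sigma_0$, the heads of the clauses whose bodies contain $a_i$ and no other new variable must form a key of $\Sigma_0$. These groups of clauses are disjoint, so $|W|>bs^5$.

The gap is at least $s/6$ for both measures, and the input length is $s^{O(1)}$. □ (Theorem 3)
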